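# Nearly tight oracle bounds for finding a minimum $(1,\ell)$-size 3-partition of a submodular function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider partitioning an $n$-element set into $k$ parts of minimum total value under a submodular function, where the $i$th smallest part must have at least $w_i$ elements. For fixed $k$ and $w$, we show that every algorithm needs $\Omega(n^{w_1+\dots+w_{k-1}})$ oracle calls, even if one call solves an entire submodular minimization built from a bounded number of copies of the function. For $(1,\ell)$-size 3-partitions with fixed $\ell\ge2$, we match this bound up to logarithmic factors, which lowers the exponent $4\ell-3$ of Hirayama, Liu, Makino, Shi and Xu to $\ell+1$. The main step is a polynomial time algorithm for a minimum 3-partition separating two given terminals. We also show that, for all fixed $k,\ell\ge 2$, the largest number of minimum $(1,\dots,1,\ell)$-size $k$-partitions of a strictly submodular function is $\Theta(n^{k+\ell-2})$.

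**Keywords** Submodular function · Size constraints · Oracle lower bound

**Mathematics Subject Classification** 90C27

## 1 Introduction

Let $f:2^V\to\mathbb R$ be a submodular function on a set $V$ of $n$ elements. The value of a partition of $V$ into nonempty parts is the sum of $f$ over the parts. Let $w=(w_1,\dots,w_{k-1})$ be a nondecreasing vector of positive integers. A $k$-partition is *$w$-size* if its $i$th smallest part has at least $w_i$ elements for each $i<k$. The problem of finding a minimum $w$-size $k$-partition was introduced by Guiñez and Queyranne [7]. For $w=(1,\dots,1)$ it is the minimum $k$-partition problem.

Polynomial time algorithms for the minimum $k$-partition problem are due to Queyranne [14] for $k=2$, Okumoto et al. [13] for $k=3$, Hirayama et al. [9] for $k=4$, and Liu et al. [12] for $k=5$. The last two rely on minimum $(1,\ell)$-size 3-partitions, in which two parts must have at least $\ell$ elements. The best previous bound for that problem is $O(n^{4\ell-3}\tau(n))$ [9, Lemma 5.4], where $\tau(n)$ is the time for submodular function minimization.

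Superpolynomial query lower bounds are known when $k$ or the required sizes grow with $n$ [15, 16]. For fixed $k$ there are conditional lower bounds coming from the clique problem; see [8].

A related problem asks for a minimum $k$-partition that separates two given terminals. It is solvable in polynomial time for graphs and fixed $k$ [1], and approximation algorithms are known for monotone and posimodular submodular functions [2]. We know of no earlier exact polynomial time algorithm for general submodular functions, even for $k=3$. With three terminals, the case $k=3$ is NP-hard already in graphs [5].

**Our results** Let $k$, $w$ and $\ell$ be fixed, and let $\sigma=w_1+\dots+w_{k-1}$. We count *calls*, defined in Sect. 2. A call is one submodular minimization whose objective uses a bounded number of copies of $f$. An evaluation of $f$ is a special case.

1. Finding a minimum $w$-size $k$-partition requires $\Omega(n^\sigma)$ calls, even for randomized algorithms and symmetric functions.
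2. A minimum 3-partition separating two given terminals can be found deterministically with $O(n^2)$ calls, in $O(n^2\tau(n))$ time.
3. A minimum $(1,\ell)$-size 3-partition can be found deterministically with $O(n^{\ell+1}\log n)$ calls for $\ell\ge3$, and with $O(n^3\log^2n)$ calls for $\ell=2$. By the first result, the exponent $\ell+1$ is optimal.
4. For $k,\ell\ge2$, a strictly submodular function has $O(n^{k+\ell-2})$ minimum $(1,\dots,1,\ell)$-size $k$-partitions. The function behind our lower bound attains this order.

The first result also shows that the $O(n^\ell)$ calls used for $\ell$-size 2-partitions in [9, Lemma 5.3] are optimal. It gives $\Omega(n^3)$ calls for 4-partitions and $\Omega(n^4)$ for symmetric 5-partitions. We do not give matching algorithms for $k\ge4$.

The lower bound uses the standard device of changing a function on one hidden set [6, 10]. Most of the work lies in matching it. The algorithm of [9] contracts a side of a minimum $(3\ell-2)$-size 2-partition, and by our lower bound, finding that 2-partition already takes $\Omega(n^{3\ell-2})$ calls. We instead fix $\ell$ elements in each of two parts and locate the third part from the cheapest cut that splits it.

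Section 3 proves the lower bound. Section 4 states a structural theorem for separating 3-partitions and derives the algorithm, and Sect. 5 proves the theorem. Section 6 treats $(1,\ell)$-size 3-partitions, Sect. 7 counts minimum partitions, and Sect. 8 closes with remarks.

## 2 Preliminaries

For a family $\mathscr P$ of sets, let $f(\mathscr P)=\sum_{X\in\mathscr P}f(X)$. Let $h(X)=f(X)+f(V\setminus X)$. The function $f$ is *symmetric* if $f(X)=f(V\setminus X)$ for all $X$. It is *strictly submodular* if $f(X)+f(Y)>f(X\cap Y)+f(X\cup Y)$ whenever $X$ and $Y$ are incomparable under inclusion. The *cells* of two partitions are the intersections of a part of one with a part of the other.

Let $E$ be a finite set. A map $L:2^E\to2^V$ is *admissible* if it has one of the forms

$$L(Z)=C\cup\bigcup_{e\in Z}B_e\qquad\text{or}\qquad L(Z)=C\cup\bigcup_{e\in E\setminus Z}B_e,$$

where $C$ and the $B_e$ are pairwise disjoint, possibly empty, subsets of $V$. In either case $L(Z\cap Z')$ and $L(Z\cup Z')$ are the intersection and the union of $L(Z)$ and $L(Z')$, in some order.

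A *call of width $q$* specifies a modular function $c$ on $E$, admissible maps $L_1,\dots,L_q$, and positive numbers $\lambda_1,\dots,\lambda_q$. It returns the minimum value and a minimizer of the submodular function

$$G(Z)=c(Z)+\sum_{j=1}^q\lambda_jf(L_j(Z)).\tag{1}$$

An evaluation of $f$ is a call of width 1 with $E=\emptyset$. Finding a minimum 2-partition with prescribed elements on each side, after any deletions and contractions, is a call of width 2.

Our algorithms use calls of width at most 3 with $|E|\le n$, and $O(n)$ further work per call on average. Their running time is therefore $O(\tau(n))$ times the number of calls.

## 3 A lower bound for $w$-size $k$-partitions

The following theorem holds even if each call returns all of its minimizers.

**Theorem 3.1** *Let $k\ge2$ and $n>2\sigma$. Suppose that a randomized algorithm makes at most $N$ calls, each of width at most $q$, and finds a minimum $w$-size $k$-partition of every symmetric submodular function with probability at least $2/3$. Then*

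$$N\ge\frac1{4q}\left(\binom n\sigma-2\right).$$

*Proof* Let $f_0(X)=|X|(n-|X|)$. It is strictly submodular, because

$$f_0(X)+f_0(Y)-f_0(X\cap Y)-f_0(X\cup Y)=2\,|X\setminus Y|\,|Y\setminus X|.\tag{2}$$

For $U\in\binom V\sigma$ and $0<\varepsilon<1/2$, obtain $f_U$ from $f_0$ by subtracting $\varepsilon$ at $U$ and at $V\setminus U$. The function $f_U$ is symmetric, and it is submodular by (2).

We have $f_0(\mathscr P)=n^2-\sum_{X\in\mathscr P}|X|^2$ for every partition $\mathscr P$. Suppose that the $i$th smallest part of a $w$-size partition has more than $w_i$ elements for some $i<k$. Moving one of them to the largest part keeps the partition $w$-size and lowers its value. Hence the minimum $w$-size partitions of $f_0$ are exactly those with part sizes $w_1,\dots,w_{k-1},n-\sigma$.

Every other $w$-size partition is worse by at least $1>2\varepsilon$. A partition with the optimal sizes can have $U$ as a part only if $k=2$, in which case it also has the part $V\setminus U$. Thus every minimum $w$-size partition of $f_U$ has the part $V\setminus U$.

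Fix the random choices $\omega$ and run the algorithm on $f_0$. Consider one of its calls and an index $j$. The sets $L_j(Z)$, where $Z$ ranges over the minimizers of (1), form a chain. Indeed, if $L_j(Z)$ and $L_j(Z')$ were incomparable, strict submodularity would give $G(Z\cap Z')+G(Z\cup Z')<G(Z)+G(Z')$.

Say that $U$ is *exposed* if $U$ or $V\setminus U$ belongs to one of these chains, or if $V\setminus U$ is a part of the output. A chain has at most one set of each size, and the output has at most one part of size $n-\sigma$. So at most $2qN+1$ sets are exposed.

For each call of this run, take the gap between the two smallest distinct values of $G$ and divide it by $\sum_j\lambda_j$. The gap is infinite if $G$ is constant. Let $\delta(\omega)>0$ be the least of these ratios. Choose $\varepsilon$ so small that $\Pr[\delta(\omega)\le\varepsilon]\le1/6$.

Suppose that $\varepsilon<\delta(\omega)$ and $U$ is not exposed, and replace $f_0$ by $f_U$. In each call the old minimizers keep their value, and every other value falls by less than the gap. The answers are unchanged, so the run is unchanged, and its output is wrong for $f_U$. Averaging over $\omega$ and a uniformly random $U$ gives

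$$\frac23\le\frac16+(2qN+1)\Big/\binom n\sigma ,$$

which is the claimed bound. □

In particular, $\Omega(n^\sigma)$ evaluations are necessary in the ordinary value oracle model.

## 4 Separating 3-partitions

Fix disjoint nonempty sets $S,T\subseteq V$ such that $V'=V\setminus(S\cup T)$ is nonempty. A 3-partition $\{Y_0,Y_1,Y_2\}$ is *$(S,T)$-separating* if $S\subseteq Y_1$ and $T\subseteq Y_2$. We call $Y_0$ its *free part*.

A *cut* is a pair $(A,B)$ with $B=V\setminus A$, $S\subseteq A$ and $T\subseteq B$. Its value is $h(A)=h(B)$. It *splits* a set that meets both $A$ and $B$. For disjoint $D,D'\subseteq V'$, let $\kappa(D,D')$ be the minimum value of a cut with $D\subseteq A$ and $D'\subseteq B$. One call finds such a cut.

An *ancestor tree* is a rooted binary tree with leaf set $V'$ in which each inner node carries a cut $(A,B)$. If $Q$ is the set of leaves below the node, we require that

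- the leaf sets of its two children are $Q\cap A$ and $Q\cap B$, and
- $(A,B)$ has minimum value among the cuts that split $Q$.

Such trees exist for arbitrary cut values, by a result of Cheng and Hu [4]. We include a short proof.

**Lemma 4.1** (Cheng and Hu [4]) *An ancestor tree can be built with at most $2n$ calls.*

*Proof* Start with one leaf and insert the other elements one at a time. To insert $v$, walk down from the root, always entering the child on the same side of the current cut as $v$. Let $u$ be the leaf reached. With two calls, find a minimum cut splitting $\{u,v\}$, and let $\mu$ be its value.

Let $z$ be the highest node of the walk whose cut has value greater than $\mu$, or let $z=u$ if there is none. Put a new node in the place of $z$, with children $z$ and $v$, and give it the new cut. This cut is too cheap to split the leaf set of $z$, so it separates that set from $v$. The first requirement holds at the nodes above by the choice of the walk.

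For any $Q\ni u$, a cut splitting $Q\cup\{v\}$ either splits $Q$ or splits $\{u,v\}$, and in the latter case its value is at least $\mu$. This gives the second requirement at the new node, and also at the nodes above it, whose cuts have value at most $\mu$. □

Let $\varphi$ be a function on the subsets of a set $W$, and let $\emptyset\ne C\subseteq W$. We say that $\varphi$ *detects* $C$ if $\varphi(D)>\varphi(D')$ whenever $D$ meets $C$ and $D'$ does not. For an inner node with leaf set $Q$ and cut $(A,B)$, define

$$\alpha(D)=\kappa(D,\,Q\cap A)\quad(D\subseteq Q\cap B),\qquad \beta(D)=\kappa(Q\cap B,\,D)\quad(D\subseteq Q\cap A).$$

Both functions force elements of $Q$ to the side opposite to their side in $(A,B)$.

**Theorem 4.1** *Let $\mathscr Y=\{Y_0,Y_1,Y_2\}$ be a minimum $(S,T)$-separating 3-partition whose free part is as small as possible, and suppose that $|Y_0|\ge2$. In an ancestor tree, take the lowest node whose leaf set $Q$ contains $Y_0$, and let $(A,B)$ be its cut. Then*

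1. *$Q\cap A\cap Y_1=Q\cap B\cap Y_2=\emptyset$, and*
2. *$\alpha$ detects $Y_0\cap B$, or $\beta$ detects $Y_0\cap A$.*

We defer the proof to Sect. 5.

### 4.1 The algorithm

The algorithm uses two subroutines. The first is a form of adaptive group testing.

**Lemma 4.2** *Let $\varphi$ be a function on the subsets of a nonempty set $W\subseteq V$, and let $1\le m\le n$. There is a procedure* SEARCH$(\varphi,m)$ *that evaluates $\varphi$ on $O(\min\{n,m\log n\})$ sets and lists at most $m$ nonempty subsets of $W$. If $\varphi$ detects a set $C$ with $|C|\le m$, then $C$ is listed.*

*Proof* Halve $W$ recursively to obtain a balanced binary tree of subsets. Keep a queue, initially $\{W\}$. In each step remove a set of largest $\varphi$-value. If it is a singleton, record its element, and otherwise insert its two children. Stop after $m(1+\lceil\log_2n\rceil)$ steps or when the queue is empty. List the nonempty prefixes of length at most $m$ of the recorded sequence. The tree has fewer than $2n$ nodes, so the bound on evaluations follows.

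Suppose that $\varphi$ detects $C$ and $|C|\le m$. If a node meeting $C$ has not been removed, then it or one of its ancestors is in the queue, and that set meets $C$. Hence all nodes meeting $C$ are removed before any other node. There are at most $m(1+\lceil\log_2n\rceil)$ of them, so the first $|C|$ recorded elements form $C$. □

The second subroutine is an expansion move in the sense of Boykov et al. [3]. For $\emptyset\neq C\subseteq P\subseteq V'$, let COMPLETE$(C,P,S,T)$ return a partition of minimum value among

$$\{P\setminus R,\ V\setminus(P\cup R),\ R\},\qquad T\subseteq R\subseteq V\setminus(S\cup C).\tag{3}$$

This is one call of width 3. The three parts contain $C$, $S$ and $T$ respectively, so the result is $(S,T)$-separating.

**Lemma 4.3** *Let $\{Y_0,Y_1,Y_2\}$ be a minimum $(S,T)$-separating 3-partition with $C\subseteq Y_0\subseteq P$. If $P\cap Y_1=\emptyset$, then* COMPLETE$(C,P,S,T)$ *returns a minimum one. If $P\cap Y_2=\emptyset$, then* COMPLETE$(C,P,T,S)$ *does.*

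*Proof* If $P\cap Y_1=\emptyset$, the choice $R=Y_2$ in (3) gives $\{Y_0,Y_1,Y_2\}$. The other case is symmetric. □

```
MINSEP3PARTITION(f, S, T, m):
  for v ∈ V′
      store COMPLETE({v}, {v}, S, T)
  build an ancestor tree
  for each inner node, with leaf set Q and cut (A, B)
      for C ∈ SEARCH(α, m)
          store COMPLETE(C, C ∪ (Q ∩ A), S, T)
      for C ∈ SEARCH(β, m)
          store COMPLETE(C, C ∪ (Q ∩ B), T, S)
  return a stored partition of least value
```

**Fig. 1** The algorithm for separating 3-partitions

**Theorem 4.2** *For $1\le m\le n$, the algorithm in Fig. 1 makes $O(n\min\{n,m\log n\})$ calls and returns an $(S,T)$-separating 3-partition. The result is minimum if some minimum $(S,T)$-separating 3-partition has a free part of size at most $m$. In particular, $m=n$ gives a minimum one with $O(n^2)$ calls.*

*Proof* There are fewer than $n$ inner nodes, so the number of calls follows from Lemmas 4.1 and 4.2. Every stored partition is $(S,T)$-separating.

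Take a minimum partition with smallest free part $Y_0$, and suppose that $|Y_0|\le m$. If $|Y_0|=1$, the first loop stores a minimum partition by Lemma 4.3. Otherwise consider the node in Theorem 4.1. If $\alpha$ detects $C=Y_0\cap B$, then SEARCH lists $C$. The set $P=C\cup(Q\cap A)$ contains $Y_0$ and avoids $Y_1$, so Lemma 4.3 applies. The case of $\beta$ is symmetric. □

## 5 Proof of Theorem 4.1

Let $\mathscr Y$ be as in the theorem. We need a single exchange, the one used for a cross in [9, Lemma 5.1].

**Lemma 5.1** *If a cut $(A',B')$ splits $Y_0$, then $h(A'\cap Y_1)<h(A')$ and $h(B'\cap Y_2)<h(A')$.*

*Proof* Submodularity gives

$$
\begin{aligned}
f(A')+f(Y_1)&\ge f(A'\cup Y_1)+f(A'\cap Y_1),\\
f(B')+f(Y_0)&\ge f(B'\cup Y_0)+f(B'\cap Y_0),\\
f(B'\cup Y_0)+f(Y_2)&\ge f(B'\cup Y_0\cup Y_2)+f(B'\cap Y_2).
\end{aligned}
$$

The set $B'\cup Y_0\cup Y_2$ is the complement of $A'\cap Y_1$. With $\mathscr Y'=\{B'\cap Y_0,\ A'\cup Y_1,\ B'\cap Y_2\}$, the sum of the three inequalities reads

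$$h(A')+f(\mathscr Y)\ge h(A'\cap Y_1)+f(\mathscr Y').$$

The partition $\mathscr Y'$ is $(S,T)$-separating, and its free part is a nonempty proper subset of $Y_0$. Thus $f(\mathscr Y')>f(\mathscr Y)$, which proves the first claim. The second is symmetric. □

Since the node in the theorem is lowest, $(A,B)$ splits $Y_0$. By Lemma 5.1, the cut with side $A\cap Y_1$ is cheaper than $(A,B)$, so it does not split $Q$. Its other side contains $Y_0\subseteq Q$, and hence $Q\cap A\cap Y_1=\emptyset$. In the same way, $Q\cap B\cap Y_2=\emptyset$. This proves the first assertion. In the notation of [9], the configuration inside $Q$ is

$$
\begin{array}{c|ccc}
 & Y_0&Y_1&Y_2\\ \hline
Q\cap A&1^+&0&?\\
Q\cap B&1^+&?&0
\end{array}
$$

where $1^+$ marks a nonempty cell and ? an arbitrary one. Let $D_1=Q\cap B\cap Y_1$ and $D_2=Q\cap A\cap Y_2$.

Suppose that $D\subseteq Q\cap B$ meets $Y_0$, and let $(A',B')$ be a cut attaining $\alpha(D)$. It splits $Y_0$, because $D\subseteq A'$ and $Q\cap A\subseteq B'$. The set $B'\cap Y_2$ contains $T\cup D_2$ and avoids $S\cup(Q\cap B)$. Lemma 5.1 therefore gives

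$$\alpha(D)>h(B'\cap Y_2)\ge\beta(D_2).\tag{4}$$

Symmetrically, every $D\subseteq Q\cap A$ that meets $Y_0$ satisfies

$$\beta(D)>\alpha(D_1).\tag{5}$$

*Case 1: $\alpha(D_1)\le\beta(D_2)$.* A set $D'\subseteq Q\cap B$ that avoids $Y_0$ lies in $D_1$. Since $\alpha$ is monotone, $\alpha(D')\le\alpha(D_1)\le\beta(D_2)$. By (4), $\alpha$ detects $Y_0\cap B$.

*Case 2: $\alpha(D_1)>\beta(D_2)$.* A set $D'\subseteq Q\cap A$ that avoids $Y_0$ has $\beta(D')\le\beta(D_2)<\alpha(D_1)$. By (5), $\beta$ detects $Y_0\cap A$. □

## 6 Complexity of $(1,\ell)$-size 3-partition

If $|S|=|T|=\ell$, every $(S,T)$-separating 3-partition is $(1,\ell)$-size. A constant number of choices for $T$ will suffice. A large free part makes Theorem 4.2 more expensive, but it also reduces the number of choices needed for $S$.

**Theorem 6.1** *Fix $\ell\ge2$ and let $n\ge3\ell$. A minimum $(1,\ell)$-size 3-partition can be found deterministically with $O(n^{\ell+1}\log n)$ calls of width at most 3 if $\ell\ge3$, and with $O(n^3\log^2n)$ such calls if $\ell=2$. Every algorithm that succeeds with probability at least $2/3$ needs $\Omega(n^{\ell+1})$ calls of bounded width.*

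*Proof* The lower bound is Theorem 3.1 with $\sigma=\ell+1$.

Fix a set $V_0$ of $3\ell-2$ elements. For each power of two $m\le n$, divide $V$ into $b_m=\max\{1,\lfloor m/(2\ell)\rfloor\}$ blocks of size at most $\lceil n/b_m\rceil$. Let $\mathscr S_m$ be the family of $\ell$-sets contained in a block. Since $b_m\ge m/(4\ell)$, we have $|\mathscr S_m|=O(n^\ell/m^{\ell-1})$.

Run MINSEP3PARTITION$(f,S,T,m)$ for every such $m$ and all disjoint $S\in\mathscr S_m$ and $T\in\binom{V_0}\ell$. Return the best result. All results are $(1,\ell)$-size.

Let $\mathscr Y$ be a minimum $(1,\ell)$-size 3-partition. One of its parts, say $Y_2$, contains a set $T\in\binom{V_0}\ell$. Name the other parts so that $|Y_0|\le|Y_1|$. At least one of them has $\ell$ or more elements, so $|Y_1|\ge\ell$.

Choose the power of two $m$ with $m/2<|Y_0|\le m$. Then $m\le n$ and $|Y_1|\ge\max\{\ell,m/2\}\ge\ell b_m$. Some block therefore contains an $\ell$-subset $S$ of $Y_1$. For this pair, $\mathscr Y$ is a minimum $(S,T)$-separating 3-partition with a free part of size at most $m$. By Theorem 4.2, the corresponding run returns a partition of value $f(\mathscr Y)$.

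The number of calls is

$$\sum_mO\!\left(\frac{n^\ell}{m^{\ell-1}}\cdot nm\log n\right)=O\!\left(n^{\ell+1}\log n\sum_mm^{2-\ell}\right),$$

where $m$ runs over powers of two. The last sum is $O(1)$ for $\ell\ge3$ and $O(\log n)$ for $\ell=2$. □

## 7 The number of minimum partitions

The proof of Theorem 3.1 hides the solution among the tied optima of a strictly submodular function. A function with more ties might give a stronger bound for larger $k$. For $w=(1,\dots,1,\ell)$ with $\ell\ge 2$, we show that $f_0$ already has the largest possible number, up to a constant factor.

**Theorem 7.1** *Fix $k\ge2$ and $\ell\ge1$. A strictly submodular function has $O(n^{k+\ell-2})$ minimum $(1,\dots,1,\ell)$-size $k$-partitions if $\ell\ge2$, and $O(n^{k-1}\log^{k-1}n)$ if $\ell=1$. The function $f_0$ has $\Omega(n^{k+\ell-2})$.*

The proof rests on the following exchange.

**Lemma 7.1** *Let $f$ be strictly submodular. Let $\mathscr X=\{X_1,\dots,X_k\}$ and $\mathscr Y=\{Y_1,\dots,Y_k\}$ be distinct partitions with $|X_i|=|Y_i|$ and $X_i\cap Y_i\neq\emptyset$ for all $i$, and let $s\ne t$ be two indices. Then there are $k$-partitions $\mathscr X'$ and $\mathscr Y'$ with*

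$$f(\mathscr X')+f(\mathscr Y')<f(\mathscr X)+f(\mathscr Y),$$

*each of which contains $X_s\cap Y_s$ and $X_t\cap Y_t$ in two different parts.*

*Proof* Let $\Gamma$ be the bipartite graph with vertices $x_i,y_j$ and an edge $x_iy_j$ for each nonempty cell $X_i\cap Y_j$. For an index set $I$, let $\Gamma_I$ be the subgraph induced by the $x_i$ and $y_i$ with $i\in I$. Let $\Delta$ be the digraph on $\{1,\dots,k\}$ with one arc $i\to j$ for each element of $X_i\cap Y_j$, where $i\ne j$. It has an arc, and every vertex has equal indegree and outdegree.

Suppose that $|I|\ge2$ and $\Delta[I]$ is strongly connected. Then $\Gamma_I$ is 2-connected. Indeed, after deleting $x_i$, the directed paths to $i$ and the edges $x_jy_j$ join all remaining vertices to $y_i$. After deleting $y_i$, the directed paths from $i$ join them to $x_i$.

We uncross along connected vertex sets, as in [12, Lemma 2.2]. Let $H$ be a connected set of at least two vertices of such a graph $\Gamma_I$. List its parts as $W_1,\dots,W_p$ so that each one after the first has an earlier neighbor. Let $H^*$ be their union, and put

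$$\mathscr L_H=\{(W_1\cup\dots\cup W_{j-1})\cap W_j:2\le j\le p\}.$$

This family groups the cells of the edges inside $H$ into $|H|-1$ disjoint nonempty sets. Applying submodularity $p-1$ times gives

$$\sum_{j=1}^pf(W_j)>f(H^*)+f(\mathscr L_H).\tag{6}$$

The first application is strict: every vertex of $\Gamma_I$ has degree at least 2, so $W_1$ and $W_2$ are incomparable.

We also use $st$-numberings [11]. For any edge of a 2-connected graph, the vertices can be ordered from one end of the edge to the other so that every intermediate vertex has an earlier and a later neighbor. All prefixes and suffixes of this order are connected.

We now choose $I$ and divide $\Gamma_I$ into two connected sets $H$ and $K$ of $|I|$ vertices each. Below, connectivity and components of $\Delta$ refer to its underlying graph.

*Case 1: There are a connected set $I$ with $|I|\ge2$ and an index $r\in I$ such that $I\cap\{s,t\}\subseteq\{r\}$ and no arc joins $I\setminus\{r\}$ to the complement of $I$.* In $\Delta[I]$ all vertices other than $r$ have equal indegree and outdegree, and hence so does $r$. Thus $\Delta[I]$ is strongly connected. Number $\Gamma_I$ from $x_r$ to $y_r$, and let $H$ and $K$ be the first and second halves.

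*Case 2: Case 1 does not hold.* Let $I$ be a component of $\Delta$ with at least two vertices. It is strongly connected, and it contains both $s$ and $t$. Moreover, $\Delta[I]-s$ is connected, since otherwise a component of it that avoids $t$ would, together with $r=s$, give Case 1. Likewise $\Delta[I]-t$ is connected.

Contract the edges $x_sy_s$ and $x_ty_t$ of $\Gamma_I$, and join the two new vertices by an edge. By the preceding facts, the resulting graph is 2-connected or consists of these two vertices only. Number it from one new vertex to the other, halve the order, and undo the contractions. This gives $H\supseteq\{x_s,y_s\}$ and $K\supseteq\{x_t,y_t\}$.

In both cases, define

$$\mathscr X'=\{H^*\}\cup\mathscr L_K\cup\{X_j:j\notin I\},\qquad \mathscr Y'=\{K^*\}\cup\mathscr L_H\cup\{Y_j:j\notin I\}.$$

Each family has $k$ nonempty members. Consider a nonempty cell $X_i\cap Y_j$. If $i,j\in I$, its edge either has an end in $H$ or lies inside $K$, so $\mathscr X'$ covers the cell exactly once. The same is clear if $i,j\notin I$. If exactly one index lies in $I$, we are in Case 1 and that index is $r$. The cell is then covered once because $x_r\in H$ and $y_r\in K$. Hence $\mathscr X'$ is a partition, and symmetrically so is $\mathscr Y'$.

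Neither partition divides a cell. In Case 1, one of $s,t$ lies outside $I$, and its part is retained. In Case 2, the edge $x_sy_s$ lies inside $H$ and $x_ty_t$ lies inside $K$. Either way, the two specified cells lie in different parts. Adding (6) for $H$ and for $K$ gives the inequality. □

*Proof of Theorem 7.1* The statement about $f_0$ follows from Sect. 3. For the upper bound, list the parts of each minimum partition in order of size, and fix the sizes $m_1\le\dots\le m_k$. A *marking* of such a partition chooses one element from each of the first $k-2$ parts and an $\ell$-subset from each of the last two.

Two distinct minimum partitions with these sizes have no common marking. Otherwise Lemma 7.1, with $s=k-1$ and $t=k$, would give two $(1,\dots,1,\ell)$-size partitions of smaller total value. Since $m_{k-1}\ge\ell$ and $m_k\ge n/k$, the number of minimum partitions with these sizes is at most

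$$\frac{n^{k-2}\binom n\ell^2}{m_1\cdots m_{k-2}\binom{m_{k-1}}\ell\binom{m_k}\ell}=O\!\left(\frac{n^{k+\ell-2}}{m_1\cdots m_{k-2}\,m_{k-1}^{\ell}}\right).$$

The size $m_k$ is determined by the others. Summing over $m_1,\dots,m_{k-2}\le m_{k-1}=m$ and then over $m$, we obtain

$$O\!\left(n^{k+\ell-2}\sum_{m=1}^n\frac{(1+\ln m)^{k-2}}{m^\ell}\right).$$

The sum is bounded for $\ell\ge2$ and is $O(\log^{k-1}n)$ for $\ell=1$. □

## 8 Concluding remark

For each fixed $\ell\ge2$, the number of calls needed for a minimum $(1,\ell)$-size 3-partition is $n^{\ell+1}$ up to logarithmic factors. For running time, our upper and lower bounds differ by a further factor $\tau(n)$, whose exponent does not depend on $\ell$.

Strictness cannot be dropped from Theorem 7.1. The cut function of a cycle has $\binom nk$ minimum $k$-partitions, which is the largest possible order for connected graphs [8], and for a modular function all $k$-partitions are tied.

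We leave open whether $n^{\sigma}$ calls suffice, up to logarithmic factors, for every fixed $k$ and $w$. A polynomial time algorithm for $(S,T)$-separating $k$-partitions would give $n^{\ell+O_k(1)}$ calls for $w=(1,\dots,1,\ell)$, by enumerating $S$ and $T$ as in Sect. 6.
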